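# The Optimal Generalization Rate for Game-Theoretic Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Game-theoretic machine learning (GTML) seeks the best mechanism for agents whose behavior is a Markov chain driven by the mechanism's own signals. Existing generalization bounds estimate this chain first, and they depend on the number of behavior profiles. We determine the optimal polynomial rate when no such dependence is allowed, for every mechanism class of finite VC-type dimension. Two numbers decide it: the agents' mixing rate $\rho$, and the size $k$ of the shortest list with which the signals of the class can be predicted online. With $\kappa=\log k/\log(1/\rho)$, reaching error $\epsilon$ takes
$$\epsilon^{-\max\{2,\,1+\kappa\}+o(1)}$$
periods in the worst case. The classical exponent therefore survives exactly when $k\rho\le1$. Our learner uses a single trajectory, fits no behavior model, does not know $\rho$, and allows hidden agent states. A simulator of the agents does not improve the exponent. Experiments that hold the mechanism fixed during each run have the exact exponent $2+\kappa$. For sponsored search with reserve prices and $\sigma$ slots, $k=\sigma+1$.

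## 1 Introduction

An Internet platform that changes its mechanism also changes its data. A search engine may raise a reserve price, for example. Some advertisers then lose impressions and revise their bids, and the new bids produce new outcomes and further revisions. The platform cares about its revenue once this process has settled.

He et al. (2013) formulated this problem as GTML, with agents who follow a Markov chain driven by the signals they receive. The basic statistical question is how long the platform must observe the agents to find a nearly optimal mechanism. Earlier work on this question is of three types.

- **Learning a behavior model.** Tian et al. (2014) analyze behavior prediction. H. Li et al. (2014), our starting point, bound the generalization error of GTML using sample sharing and a nested cover of the mechanism space. Their bound needs finitely many behaviors and a log that visits every transition. Related models appear in stateful performative prediction (Brown, Hod, and Kalemaj 2022).

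- **Searching a policy class without a model.** Random exploration with importance weights (Kearns, Mansour, and Ng 1999), cut off at the mixing horizon, needs about $\epsilon^{-2-\log H/\log(1/\rho)}$ samples when there are $H$ signals. With a simulator, the spanning capacity bound of Jia et al. (2023) gives about $\epsilon^{-2-\kappa}$ at that horizon. G. Li et al. (2026) determine the logarithm of the episodic sample complexity up to constant factors, in the worst case over classes of a given size and capacity.

- **Evaluating one policy from a randomized log.** Suppose the importance ratio is at most $w$ per period, and put $\kappa'=\log w/\log(1/\rho)$. Hu and Wager (2023) find the exponent $2+\kappa'$ when states are hidden. For observed states, Mehrabi and Wager (2024) attain $\max\{2,1+\kappa'\}$ given accurate estimates of value functions and density ratios, matching a lower bound of Hu and Wager.

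These results do not identify the rate at which a given mechanism class can be learned from unknown mixing agents. In this paper we find its exponent for every class of finite dimension.

The answer has a simple explanation. Through their behavior, agents can run a $k$-way search for the platform's mechanism. After $m$ periods of search, a shared experiment must cover $k^m$ histories. Mixing allows the search to last that long with probability about $\rho^m$. The variance of a well-designed experiment should therefore behave like $\sum_m(k\rho)^m$.

The difficulty is to achieve this without knowing the agents, or when they are searching. We do so with a new nested cover. Its first layer predicts the signals of a mechanism correctly most of the time. Its second layer predicts lists of $k$ signals in the stretches where the first fails.

## 2 GTML Framework

This section fixes the model. Table 1 collects the notation.

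### 2.1 Mechanisms and Signals

The behavior space $\mathcal B$ and the user space $\mathcal U$ are countable. The signal space $\mathcal H$ has finite size $H\ge2$. At behavior $b$ and user $u$, a mechanism $a\in\mathcal A$ sends the signal $a(b,u)$ and incurs the known loss $L(a,b,u)\in[0,1]$.

We assume **finite dimension**: there is an integer $d\ge 1$ such that, for any $n\ge1$ triples $(b_i,u_i,z_i)$, the vector
$$\big(a(b_i,u_i),\ \mathbf 1\{L(a,b_i,u_i)>z_i\}\big)_{i\le n}$$
takes at most $(2n)^d$ values as $a$ varies. This holds when the signal maps have finite Natarajan dimension and the losses have finite pseudo-dimension.

### 2.2 Markov Agent Behavior Model

The agents have a state $s_t$ in a countable set, and $b_t$ is a function of $s_t$. A fresh user $u_t\sim D$ arrives in each period. After signal $h_t$, the next state is drawn from $M(\cdot\mid s_t,u_t,h_t)$. The platform observes only $(b_t,u_t,h_t)$ and knows nothing else about this *environment*.

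An environment is *plain* if $s_t=b_t$ and $M$ does not depend on $u_t$. This is the original GTML model.

A fixed mechanism $a$ induces a kernel $M_a$ on states. The environment is **$(C,\rho)$-mixing**, for $C\ge1$ and $0<\rho<1$, if every $M_a$ has a stationary law $\pi_a$ and
$$\|M_a^t(s,\cdot)-\pi_a\|_{TV}\le C\rho^t\qquad\text{for all }a,s,t.$$
Mixing is required only while the mechanism stays fixed.

The risk is $\mathcal R(a)=E_{\pi_a\times D}L(a,b,u)$. The generalization error of an output $\hat a\in\mathcal A$ is $\mathcal R(\hat a)-\inf_a\mathcal R(a)$.

### 2.3 Three Ways to Collect Data

Each learner has $T$ periods in total.

- A **live** learner follows one uninterrupted trajectory. After seeing $(b_t,u_t)$, it applies a mechanism of its choice. Its signal thus lies in the *menu* $\{a(b_t,u_t):a\in\mathcal A\}$.
- A **simulator** learner may also set $b_t$ to any value before each period. This is defined for plain environments.
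- A **frozen-run** learner repeatedly chooses a mechanism, restarts the system from its initial state, and runs that mechanism for as long as it likes. It may share data between mechanisms in any way. This models A/B tests on fresh populations.

## 3 Generalization Analysis for GTML

We first state the optimal rate. We then describe the learner, compare the three ways of collecting data, and apply the result to sponsored search. The proofs are in the supplemental materials below.

**Definition 3.1.** Consider a complete $j$-ary tree. Label each internal node by a behavior and its $j$ outgoing edges by distinct signals. A set $V\subseteq\mathcal A$ *shatters* the tree at user $u$ if each root-to-leaf path agrees with $a(\cdot,u)$ for some $a\in V$.

The **branching number** $k$ is the largest $j$ such that $\mathcal A$ shatters $j$-ary trees of every depth, where the user may depend on the tree. We write $\lambda$ for the largest depth of a shattered $(k+1)$-ary tree.

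Thus $1\le k\le H$ and $\lambda<\infty$. These are the trees that characterize online prediction with lists (Moran et al. 2023). Put
$$\kappa=\frac{\log k}{\log(1/\rho)},\qquad \theta=\frac1{\max\{2,\,1+\kappa\}}.$$
All asymptotic terms depend only on $d,H,k,\lambda,C,\rho$.

**Theorem 3.2.**

*(a) There is a live learner, depending only on $\mathcal A$, $L$ and $T$, whose estimates $\hat{\mathcal R}$ satisfy*
$$\sup_{a\in\mathcal A}|\hat{\mathcal R}(a)-\mathcal R(a)|\le T^{-\theta+o(1)}$$
*with probability $1-O(1/T)$ in every $(C,\rho)$-mixing environment. A minimizer of $\hat{\mathcal R}$ therefore has expected generalization error at most $T^{-\theta+o(1)}$.*

*(b) Suppose $|\mathcal B|\ge2$ and two mechanisms have different signal maps. There is a behavior $b_+$ such that the following holds for the loss $\mathbf 1\{b\ne b_+\}$. For every $\rho$ there is $c>0$ such that, for every $T$, every live learner has expected generalization error at least $cT^{-\theta}$ in some plain $(1,\rho)$-mixing environment.*

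*Remark 1.* If $\mathcal B$ is finite then $k=1$, because a behavior cannot repeat along a path of a shattered binary tree. However, the hard environments in part (b) reach only $O(T)$ behaviors. The theorem therefore also limits any bound that is to hold uniformly over finite discretizations of $\mathcal B$.

*Remark 2.* Hidden states do not change the exponent, since (a) allows them and (b) does not use them.

*Remark 3.* If the signal maps at some user have infinite Natarajan dimension, the worst-case error does not tend to zero (Section C.3). With a single user type, our model is an average-cost Markov decision process with finitely many actions. In that case every policy class is classified.

### 3.1 Nested Cover of the Mechanism Space

Set
$$\ell=\big\lceil\sqrt{\log\log T}\big\rceil,\qquad \tau=\ell^2\big\lceil \ell^{-3/2}\log T\big\rceil,\qquad \Gamma=\lceil\log^2T\rceil .$$
These choices give
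$$\frac{\tau}{\log T}\to\infty,\quad \frac{\tau\log\ell}{\ell}=o(\log T),\quad e^{\ell}=(\log T)^{o(1)},\quad e^{\ell^3}=T^{o(1)},\quad \log T\le e^{\ell^2}.\tag{1}$$

The learner works in episodes. Before each one it runs a fixed mechanism $a_0$ for $\tau$ periods, so that the episode starts essentially from $\mu=\pi_{a_0}$. A main episode has $\tau$ periods, divided into *windows* of length $\ell$.

A *record* is a sequence $x=(b_i,u_i,h_i)_i$ whose signals lie in their menus. Let $P_a$ be the law of the record under mechanism $a$, with expectation $E_a$.

The first layer is a small set of *anchors*. It is far too coarse to approximate risks to the desired accuracy. Its purpose is to make prolonged disagreement as unlikely as mixing permits.

**Lemma 3.3.** *From $T^{o(1)}$ periods of episodes started at $\mu$, one can construct $T^{o(1)}$ anchors in $\mathcal A$ such that the following holds with probability at least $1-1/T$. Every $a$ has an anchor $g_a$ with*
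$$E_a\big[\rho^{-\ell Z_a}\big]\le T^{o(1)},$$
*where $Z_a$ counts the windows containing a period with $a(b_t,u_t)\ne g_a(b_t,u_t)$.*

The second layer consists of *list predictors*. Given the past and $(b_t,u_t)$, a list predictor outputs between $1$ and $k$ signals from the menu. It *misses* if $h_t$ is not in its list.

For a single user, suitable predictors come from the covering lemma of Moran et al. (2023), which builds on Littlestone (1988) and Ben-David, Pál, and Shalev-Shwartz (2009). Here a user may never return. We therefore run that construction on a sampled panel of users and extend its lists to new ones.

**Lemma 3.4.** *Fix any initial distribution. From $T^{o(1)}$ user samples, one can construct $T^{o(1)}$ list predictors with the following property. Let $\mathcal X_0$ be the set of length-$\tau$ records on which some predictor misses at most $2\tau/\ell$ times. With probability at least $1-1/T$, every $a$ satisfies $P_a(\mathcal X_0)\ge1-1/T$.*

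### 3.2 Uniform Convergence Bound

A *plan* consists of an anchor, a list predictor, a set of marked windows, and a set of at most $2\tau/\ell$ exceptional periods. It acts as follows.

- In an unmarked window it follows the anchor.
- In a marked window it draws the signal uniformly from the list, or uniformly from the menu if the period is exceptional.

We add one further plan that always draws uniformly from the menu.

The learner runs $n=\lfloor T/(4\tau)\rfloor$ main episodes, each with a uniformly random plan. For a record $x$, let $q(x)$ be the average, over plans, of the product of the probabilities given to its signals. The learner can compute $W(x)=1/q(x)$. The two layers control a moment of this weight.

**Lemma 3.5.** *Let $\alpha=1/\max\{1,\kappa\}$. On the events of Lemmas 3.3 and 3.4,*
$$\sup_aE_a\big[W^{\alpha}\,\mathbf 1_{\mathcal X_0}\big]\le T^{o(1)}.$$

For each episode, draw $z$ uniformly from $\{0,1/T,\dots,(T-1)/T\}$ and set
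$$X_a=W(x)\,\mathbf 1\{a(b_t,u_t)=h_t\text{ for all }t,\ \ L(a,b_\tau,u_\tau)>z\}.$$
To obtain $\hat{\mathcal R}(a)$, discard the $2\Gamma$ largest of the $n$ values of $X_a$, sum the rest, and divide by $n$. Trimming is a standard treatment of heavy tails (Lugosi and Mendelson 2021). Here it turns Lemma 3.5 into Theorem 3.2(a) without requiring knowledge of $\rho$.

### 3.3 Error Bounds for Simulators and Frozen Runs

H. Li et al. (2014) generate each behavior sample under a fixed mechanism, and observe that sharing these samples matters for generalization. The next theorem gives the best exponent that any sharing of such runs can attain. It also shows that free access to the true behavior model gives no better exponent than one live trajectory.

**Theorem 3.6.**

*(a) Take the hypotheses and loss of Theorem 3.2(b). For every $\rho$ and $\eta>0$ there are $C,c>0$ such that, over plain $(C,\rho)$-mixing environments, the worst-case expected generalization error is at least $cT^{-\theta-\eta}$ for every simulator learner, and at least $cT^{-1/(2+\kappa)-\eta}$ for every frozen-run learner.*

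*(b) There is a frozen-run learner that, given $\rho$, has expected generalization error at most $T^{-1/(2+\kappa)+o(1)}$ in every $(C,\rho)$-mixing environment.*

The best sample complexity exponents valid for all $C$ are therefore as follows.

| Data | Exponent of $1/\epsilon$ |
|---|---|
| One live trajectory | $\max\{2,1+\kappa\}$ |
| Simulator | $\max\{2,1+\kappa\}$ |
| Frozen runs | $2+\kappa$ |

Frozen runs are polynomially worse for every class with $k\ge2$.

### 3.4 Application to Sponsored Search Auctions

Consider a generalized second-price auction with $\sigma$ slots and finitely many advertisers, at least $\sigma+1$. Bids are rational numbers in $[0,1]$, sorted as $b^{(1)}\ge b^{(2)}\ge\cdots$ with a fixed rule for ties. A user consists of a query and click indicators $c_1,\dots,c_\sigma$.

A mechanism assigns a reserve price $r\in[0,1]$ to each query. The signal reports which ads were shown and which were clicked. The loss is
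$$L=1-\frac1\sigma\sum_{i\le\sigma}c_i\,\mathbf 1\{b^{(i)}\ge r\}\max\{r,b^{(i+1)}\}.$$

**Corollary 3.7.** *Suppose the reserve functions have finite pseudo-dimension and include the constants. Then $k=\sigma+1$. For this revenue loss and every $C\ge1$, the minimax number of live periods needed for expected error $\epsilon$ is*
$$\epsilon^{-\max\left\{2,\ 1+\frac{\log(\sigma+1)}{\log(1/\rho)}\right\}+o(1)}.$$

With two slots, the exponent is $2$ up to $\rho=1/3$. It is about $2.58$ at $\rho=1/2$ and about $11.4$ at $\rho=0.9$.

## 4 Conclusion and Future Work

The optimal exponent of GTML is set by the agents' mixing rate and the branching number of the mechanism class. A behavior model is unnecessary for attaining it. When $k\ge2$, changing the mechanism within a run is necessary.

These results concern sample complexity only. Our learners are not designed to be computationally efficient, and the $o(1)$ terms decay slowly. The hard environments use arbitrary Markov agents, so it remains open whether agents with specified utilities allow better rates.

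| Notation | Meaning |
|---|---|
| $d,\ k,\ \lambda$ | dimension, branching number, largest depth of a shattered $(k+1)$-ary tree |
| $\kappa,\ \theta$ | $\log k/\log(1/\rho)$ and $1/\max\{2,1+\kappa\}$ |
| $\tau,\ \ell$ | episode length and window length |
| $P_a,\ W$ | law of a record under $a$, and importance weight |
| $\mathcal X_0$ | records on which some list predictor rarely misses |

*Table 1: Notation.*

# Supplemental Materials

In the upper bounds, $T$ is sufficiently large and we use (1) freely.

## A. Preliminaries

We use the Vapnik–Chervonenkis relative deviation bound in the following form, which follows from Theorem 5.1 of Boucheron, Bousquet, and Lugosi (2005).

**Fact A.1.** *Let a family of subsets of a countable space induce at most $\Pi(n)$ subsets on any $n$ points. Let $Q_n$ be the empirical law of $n$ independent draws from $Q$, and let $\xi\ge\frac4n\log(8\Pi(2n)/\delta)$. With probability at least $1-\delta$, every member $F$ satisfies*
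$$-\sqrt{\xi Q(F)}\le Q_n(F)-Q(F)\le\sqrt{\xi Q(F)}+\xi .$$
*In particular, $Q_n(F)=0$ implies $Q(F)\le\xi$.*

**Change of measure.** Fix the initial distribution. For a record $x$ of length $t$, let $\nu(x)$ be the probability of observing its behaviors and users when its signals are sent regardless of the observations.

A strategy sees only the record. If its signal probabilities multiply to $q(x)$, it therefore produces $x$ with probability $q(x)\nu(x)$. Let $A_a$ be the set of records that agree with $a$, and let $P_{\rm unif}$ be the law under uniform draws from the menu. Then
$$P_a(x)=\mathbf 1\{x\in A_a\}\,\nu(x),\qquad \nu(x)\le H^tP_{\rm unif}(x).\tag{2}$$

**Independent episodes.** Given everything before its preparatory run of $a_0$, an episode starts within total variation $C\rho^\tau$ of $\mu$. By coupling, as in the blocking method of Yu (1994), we may assume that every episode starts from a fresh draw of $\mu$. This costs probability at most $TC\rho^\tau=O(1/T)$.

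## B. The Upper Bound

### B.1 Proof of Lemma 3.3

Run $n_0=\lceil e^{\ell^3}\rceil$ pilot episodes of length $\ell^2+1$, drawing uniformly from the menu. Keep the last pair $(b,u)$ of each. Choose one anchor for each signal pattern that $\mathcal A$ induces on these pairs. There are at most $(2n_0)^d=T^{o(1)}$ anchors. Let $g_a$ be the anchor with the same pattern as $a$.

Apply Fact A.1 with $\delta=1/T$ to the disagreement sets of pairs of mechanisms, for which $\Pi(n)\le(2n)^{2d}$. For every $a$, the last pair of a fresh pilot episode separates $a$ from $g_a$ with probability at most $e^{-\ell^3+O(\ell^2)}$.

By (2), the same event under $P_a$ has probability at most $H^{\ell^2+1}e^{-\ell^3+O(\ell^2)}\le\rho^{\ell^2}$. By mixing, the disagreement probability under $\pi_a\times D$ is at most $2C\rho^{\ell^2}$.

Now run $a$ and condition on the full history through window $j$. At least $\ell^2-\ell$ transitions pass before window $j+\ell$ begins. That window therefore contains a disagreement with conditional probability at most $3C\ell\rho^{\ell^2-\ell}$.

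Split the windows into $\ell$ residue classes modulo $\ell$, and write $Z_a=\sum_iZ^{(i)}$ accordingly. Each class has $\tau/\ell^2$ windows. Bound its first window trivially and condition successively on the others. This gives
$$E_a\rho^{-\ell^2Z^{(i)}}\le\rho^{-\ell^2}\big(1+3C\ell\rho^{-\ell}\big)^{\tau/\ell^2}=e^{O(\ell^2+\tau/\ell)}=T^{o(1)}.$$
By Hölder's inequality, $E_a\rho^{-\ell Z_a}\le\prod_i\big(E_a\rho^{-\ell^2Z^{(i)}}\big)^{1/\ell}\le T^{o(1)}$. ∎

### B.2 Proof of Lemma 3.4

Put $N_0=\lceil e^{2\ell}\rceil$, $S=(2N_0)^d$ and $N=N_0S^{k+1}$. Then $N=(\log T)^{o(1)}$. A *panel* is a sequence $u^1,\dots,u^N$ of independent users. Draw $\tau^2$ independent panels.

**Step 1: lists.** Fix a panel. For nonempty $V\subseteq\mathcal A$, let $\mathrm{rk}_j(V)$ be the largest depth of a $(k+1)$-ary tree shattered by $V$ at $u^j$. Put
$$\Phi(V)=\sum_j\mathrm{rk}_j(V)\in\{0,\dots,\lambda N\}.$$
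For $a\in V$, let $V[a,b]$ consist of the members of $V$ that agree with $a$ at $(b,u^j)$ for all $j$. Call $a$ *typical* for $(V,b)$ if $\Phi(V[a,b])=\Phi(V)$. Ranks are monotone under inclusion, so in that case no rank has dropped.

Typical mechanisms give at most $k$ distinct signals at each $(b,u^j)$. Otherwise we could join $k+1$ trees of depth $\mathrm{rk}_j(V)$ under the root $b$ and obtain a deeper tree shattered by $V$.

Group the typical mechanisms by their signals at $b$ on the first $N_0$ panel users. Choose one representative of each group by a fixed rule. There are at most $S$ representatives. Let $\Lambda(V,b,u)$ be their set of signals at $(b,u)$ if that set has between $1$ and $k$ elements. Otherwise let $\Lambda(V,b,u)=\{a_0(b,u)\}$.

**Step 2: predictors.** A *hint sequence* specifies at most $\lambda N$ periods and a vector in $\mathcal H^N$ for each. A panel and a hint sequence define a predictor. It starts with $V=\mathcal A$ and outputs $\Lambda(V,b_t,u_t)$ in period $t$. If the period has a hint, it then restricts $V$ to the mechanisms whose panel signals at $b_t$ equal the hint, provided there are any.

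The number of predictors is at most $\tau^2(\tau H^N+1)^{\lambda N}=T^{o(1)}$.

Given $a$, the *correct hints* supply the panel signals of $a$ exactly when $a$ is not typical for $(V,b_t)$. Then $a$ stays in $V$, and each hint lowers $\Phi$. At most $\lambda N$ hints are used. The current $V$, and whether period $t$ has a hint, are determined by $a$, the panel and $b_1,\dots,b_t$.

**Step 3: new users.** Call a panel *good for $b$* if both of the following hold.

1. Any two mechanisms that agree at $b$ on the first $N_0$ panel users disagree at $(b,u)$ with $D$-probability at most $e^{-\ell}/2$.
2. Any $k+1$ mechanisms that give pairwise distinct signals at $b$ to no panel user do so with $D$-probability at most $e^{-\ell}/(2S^{k+1})$.

Apply Fact A.1 to each condition with $\delta=1/(4\tau)$. The growth bounds are $(2n)^{2d}$ and $(2n)^{(k+1)d}$, so we may take $\xi=O(\ell^2/N_0)$ and $\xi=O(\ell^2/N)$ respectively. For each fixed $b$, a panel is thus good with probability at least $1-1/(2\tau)$.

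Suppose the panel is good for $b$ and $a$ is typical. If $a(b,u)\notin\Lambda(V,b,u)$, then either $a$ differs from its representative at $u$, or some $k+1$ representatives give distinct signals at $u$. By Step 1, condition 2 applies to every such tuple. Hence
$$D\{u:a(b,u)\notin\Lambda(V,b,u)\}\le e^{-\ell}.\tag{3}$$

**Step 4: all mechanisms at once.** For a fixed sequence $b_1,\dots,b_\tau$, each panel is good for all its terms with probability at least $1/2$. Let $F$ be the set of records for which no panel has this property. The expectation of $P_{\rm unif}(F)$ over the panels is at most $2^{-\tau^2}$. By Markov's inequality and (2), with probability at least $1-1/T$,
$$\sup_aP_a(F)\le H^\tau\, T\,2^{-\tau^2}\le 1/(2T).$$

Fix such panels and a mechanism $a$. For one panel with its correct hints, count the misses in periods that have no hint and in which the panel is good for $b_t$. By (3), each period contributes with conditional probability at most $e^{-\ell}$. The count therefore reaches $\tau/\ell$ with probability at most
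$$\binom{\tau}{\tau/\ell}e^{-\tau}\le(2/e)^\tau .$$
Summed over all panels, this is at most $1/(2T)$.

Outside these events, some predictor misses at most $\tau/\ell+\lambda N\le2\tau/\ell$ times. ∎

### B.3 Proof of Lemma 3.5

There are $2^{\tau/\ell}$ sets of marked windows and at most $(e\ell)^{2\tau/\ell}$ exceptional sets. The number of plans is therefore $T^{o(1)}$.

For $x\in A_a\cap\mathcal X_0$, take the anchor $g_a$ and mark the $Z_a$ windows in which it disagrees with $a$. Take a predictor witnessing $x\in\mathcal X_0$, and declare its misses exceptional. This plan gives the signals of $x$ probability at least $H^{-2\tau/\ell}k^{-\ell Z_a}$. Hence
$$W(x)\le T^{o(1)}k^{\ell Z_a}.$$
Since $k^\alpha\le1/\rho$, Lemma 3.3 completes the proof. ∎

### B.4 Proof of Theorem 3.2(a)

The main episodes and their preparatory runs take at most $T/2$ periods. The pilot episodes and panels take $T^{o(1)}$. Condition on the events of Lemmas 3.3 and 3.4. The pairs $(x,z)$ are then independent with a common law $Q$.

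The uniform plan ensures $1\le W\le W_{\max}=e^{O(\tau)}$. By (2) and mixing,
$$|E_QX_a-\mathcal R(a)|\le C\rho^{\tau-1}+1/T.\tag{4}$$

Write $F(w)=Q(X_a>w)$, and let $F_n(w)$ be its empirical version. Put $\xi=\Gamma/n=T^{-1+o(1)}$. The sets $\{X_a>w\}$, over all $a$ and $w\ge0$, satisfy $\Pi(n)\le(n+1)(2n\tau)^d$. So Fact A.1 applies to all of them with this $\xi$ and $\delta=1/T$. We have
$$E_QX_a=\int_0^\infty F(w)\,dw,\qquad \hat{\mathcal R}(a)=\int_0^\infty\big(F_n(w)-2\xi\big)_+\,dw .$$

If $F\le\xi$, then $0\le(F_n-2\xi)_+\le F$. If $F>\xi$, the two integrands differ by at most $\sqrt{\xi F}+3\xi\le4\sqrt{\xi F}$. With $\psi(y)=\min\{y,\sqrt{\xi y}\}$, it follows that
$$|\hat{\mathcal R}(a)-E_QX_a|\le4\int_0^{W_{\max}}\psi(F(w))\,dw .\tag{5}$$

Split $F=F'+F''$ according to whether the record lies in $\mathcal X_0$ or outside it. By (2), $\int F''\le P_a(\mathcal X_0^c)\le1/T$. By (2), Markov's inequality and Lemma 3.5,
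$$F'(w)\le w^{-1-\alpha}E_a[W^\alpha\mathbf 1_{\mathcal X_0}]\le T^{o(1)}w^{-1-\alpha}.$$

The function $\psi$ is subadditive. Since $\theta\le1/2$, it also satisfies $\psi(y)\le\xi^\theta y^{1-\theta}$. Finally, $(1+\alpha)(1-\theta)=1$. The integral in (5) is therefore at most
$$\frac1T+\xi^\theta\Big(1+T^{o(1)}\int_1^{W_{\max}}\frac{dw}{w}\Big)=T^{-\theta+o(1)}.$$
Together with (4), this proves the uniform bound. A minimizer of $\hat{\mathcal R}$ exists because $\hat{\mathcal R}$ takes finitely many values. ∎

## C. The Lower Bounds

Every environment in this section is plain and has a single user type. Choose $(b_0,u_0)$ at which two mechanisms differ, and any $b_+\ne b_0$. The risk of $a$ is $1-\pi_a(b_+)$.

### C.1 Proof of Theorem 3.2(b)

**The bound $T^{-1/2}$.** Use the user $u_0$, and let $h$ be a signal in the menu of $(b_0,u_0)$. Put $\Delta=\rho/(10\sqrt T)$. Define two environments. Each transition goes to $b_+$ or $b_0$ with equal probability, except that $(b_0,h)$ leads to $b_+$ with probability $1/2\pm\Delta$.

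Within either environment, any two rows are within total variation $\Delta\le\rho$. Both are therefore $(1,\rho)$-mixing. A mechanism sending $h$ at $b_0$ has $\pi_a(b_+)=1/2\pm\Delta\pi_a(b_0)$, where $\pi_a(b_0)\ge1/3$. Every other mechanism has $\pi_a(b_+)=1/2$.

The relative entropy between the two laws of the data is at most $17\Delta^2T\le0.17$. By Pinsker's inequality, in one of the environments the learner has error at least $\Delta/3$ with probability at least $1/3$. This argument also applies to simulator and frozen-run learners.

**Trees with distinct labels.** Now let $k\ge2$, so that $\mathcal B$ is infinite, and fix $b_-\ne b_+$. There are shattered $k$-ary trees of every depth whose node labels are distinct and avoid $b_\pm$.

To see this, start from a much deeper shattered tree. Labels cannot repeat along a path, since the lower occurrence would have only one realizable edge. Select nodes from the top down. Whenever a node is needed in a subtree, descend until an unused label other than $b_\pm$ appears, and continue in the $k$ subtrees of that node.

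**The bound $T^{-1/(1+\kappa)}$.** Take such a tree of depth $m$, together with its user. Call its $k^m$ bottom edges *exits*, and choose a secret exit uniformly. The chain starts at the root. In each period it resets to the root with probability $1-\rho$. Otherwise it moves as follows.

- At a node, it follows the edge labelled by the signal.
- The secret exit leads to $b_+$, and $b_+$ leads to itself.
- All remaining transitions, including the other exits, lead to $b_-$.

This is a branching version of the reset chains of Hu and Wager (2023). Coupling the resets shows that it is $(1,\rho)$-mixing. A mechanism that realizes the secret path has $\pi_a(b_+)=\rho^m$, and such a mechanism exists. All others have $\pi_a(b_+)=0$.

Couple the learner's run with a run in the environment that has no secret exit. The two agree until the secret exit is crossed. An exit is crossed in a given period with probability at most $\rho^m$, and the output realizes at most one path. The learner therefore outputs a mechanism realizing the secret path with probability at most $(T\rho^m+1)/k^m$.

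Take the least $m\ge2$ with $(k/\rho)^m\ge4T$. This probability is then at most $1/2$. For some secret exit, the expected error is at least
$$\rho^m/2\ge\tfrac12\rho^2(4T)^{-1/(1+\kappa)}.\qquad∎$$

### C.2 Proof of Theorem 3.6(a)

By the first part of C.1, it suffices to treat $k\ge2$ and obtain exponents approaching $1/(1+\kappa)$ and $1/(2+\kappa)$. We work inside a sufficiently deep shattered tree with distinct labels that avoid $b_\pm$.

**Gates.** Fix an integer $r$ with $2^r>(2r)^d$, and let $K$ be any integer. On a long path, many nodes are left by edges with the same label $h$. On any ordered $r$-tuple of these nodes, some binary pattern is not realized by the functions $\mathbf 1\{a(\cdot,u)=h\}$. Color the tuple by such a pattern.

By Ramsey's theorem, a long enough path contains nodes $v_1,\dots,v_{2K}$, in this order, all of whose increasing $r$-tuples omit the same pattern. This is the usual bounded alternation argument for VC classes (Simon 2015).

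*Gate $i$* presents $v_{2i-1}$ and requires the signal $h$. It then presents $v_{2i}$ and requires the label of a fixed edge leaving the path there. The subtree below that edge belongs to the gate. These subtrees are disjoint and avoid the path. A mechanism realizing a path into one of them passes its gate.

Every $a\in\mathcal A$ passes fewer than $r$ gates. Otherwise, choosing one node from each of $r$ passed gates would realize the omitted pattern.

**The environment.** Fix $m\ge1$ and put $K=\lceil2r\rho^{-(m+2)}\rceil$. A *stage* takes $m+2$ periods. It presents a uniformly random gate, and then follows the signals down $m$ levels of that gate's subtree. The next stage is built in the same way inside the subtree reached.

After $j$ stages there are $(Kk^m)^j$ exits. A uniformly chosen secret exit leads to $b_+$. From the initial state $b_-$, the chain starts the first stage with probability $p$ and otherwise stays. All remaining transitions lead to $b_-$, including failed gates and the transition from $b_+$.

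**Mixing.** Choose $i$ with $2^{-i}\le\rho^{2(m+2)}/2$. Put $t_0=(i+2)(m+2)$ and $p=\rho^{t_0}/(2t_0)$.

To avoid $b_-$ for $t_0$ steps from any start, a mechanism must pass $i$ freshly drawn gates. This has probability at most $(r/K)^i\le\rho^{t_0}/2$. Once at $b_-$, the chain leaves within $t_0$ steps with probability at most $\rho^{t_0}/2$. Thus
$$M_a^{t_0}(b,b_-)\ge1-\rho^{t_0}\qquad\text{for all }a,b.$$
The environment is therefore $(\rho^{-t_0},\rho)$-mixing, whatever the value of $j$.

**The error.** Each mechanism can reach at most $r^j$ exits, which is at most a quarter of all exits. Some mechanism can reach the secret exit. Every such mechanism has
$$\pi_a(b_+)=\pi_a(b_-)\,pK^{-j}\ge(1-\rho^{t_0})\,pK^{-j},$$
and all others have $\pi_a(b_+)=0$. By the coupling in C.1, the expected error is $\Omega(K^{-j})$ whenever the learner, in the environment with no secret, crosses at most a quarter of the exits in expectation.

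A simulator learner crosses at most $T$ exits. Take the least $j$ with $(Kk^m)^j\ge4T$. The error is then
$$\Omega\big(T^{-\log K/\log(Kk^m)}\big).$$

A frozen-run learner makes at most $T$ excursions from $b_-$. Each uses a mechanism chosen beforehand, so it reaches an exit with probability at most $(r/K)^j$. Take the least $j$ with $(K^2k^m/r)^j\ge4T$. The error is then
$$\Omega\big(T^{-\log K/\log(K^2k^m/r)}\big).$$

The implied constants here depend on $m$. As $m\to\infty$, we have $(\log K)/m\to\log(1/\rho)$. The two exponents therefore tend to $1/(1+\kappa)$ and $1/(2+\kappa)$. ∎

### C.3 Proof of Remark 3

Take $n$ Natarajan-shattered behaviors other than $b_\pm$. At each, choose one of its two witnessing signals at random as the secret.

With probability $1-\rho$, the chain resets to a uniformly random one of these behaviors. Otherwise a secret signal leads to $b_+$, the state $b_+$ stays in place, and all other transitions lead to $b_-$.

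Then $\pi_a(b_+)$ equals $\rho$ times the fraction of secrets matched by $a$, and some mechanism matches them all. The learner visits at most $T$ behaviors, so its expected error is at least $\rho(1-T/n)/2$. Let $n\to\infty$. ∎

## D. Proof of Theorem 3.6(b)

As in G. Li et al. (2026), we assign each record to the first mechanism run that agrees with it. We add geometrically decreasing sample sizes, and Poisson sampling to handle infinite classes.

Put $\epsilon=T^{-1/(2+\kappa)}$ and $t=\lceil\log(1/\epsilon)/\log(1/\rho)\rceil\le\tau$. Use records of length $t$ from the initial state. Attach an independent $z$ as in Section 3.2, and include its law in $\nu$. Let $A'_a\subseteq A_a$ be the set on which $L(a,b_t,u_t)>z$. Then
$$\nu(A_a)=1,\qquad |\nu(A'_a)-\mathcal R(a)|=O(\epsilon).$$

For the analysis, fix predictors satisfying Lemma 3.4. Let $\mathcal X_1$ be the set of length-$t$ prefixes of $\mathcal X_0$, so that $\nu(A_a\setminus\mathcal X_1)\le1/T$. Consider the strategy that marks all windows and draws its predictor and exceptional set uniformly. It has $q\ge T^{-o(1)}k^{-t}$ on $\mathcal X_1$. Since $q\nu$ is a probability measure,
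$$\nu(\mathcal X_1)\le T^{o(1)}\epsilon^{-\kappa}.\tag{6}$$

**A Poisson form of Fact A.1.** Let $Y(x)$ be independent Poisson counts with means $n\nu(x)$, where $\Gamma\le n\le\Gamma T$. Fix a set $U$. With probability at least $1-T^{-4}$, every $A\in\{A_a,A'_a:a\in\mathcal A\}$ satisfies
$$|Y(A\cap U)/n-\nu(A\cap U)|\le\sqrt{\Gamma\nu(A\cap U)/n}+\Gamma/n.\tag{7}$$

Indeed, the total mass $\bar\nu$ lies in $[1,H^t]$. With probability at least $1-T^{-5}$, the total count is $n\bar\nu+O(\sqrt{n\bar\nu\log T})$. Given that count, the points are independent with law $\nu/\bar\nu$. Fact A.1 then gives (7), even with $O(\log T)$ in place of $\Gamma$.

**The learner.** It maintains a set $U$ of uncovered records, initially all records, and a measure $\hat\nu$, initially zero. Let $J$ be the largest integer with $2^{-J}\ge\Gamma\epsilon$.

At level $j=1,\dots,J$, put $n_j=2^{-j}\Gamma/\epsilon^2$. While some $a$ has $1-\hat\nu(A_a)>\frac34\,2^{-j}$, perform the following step.

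1. Run $a$ a Poisson$(n_j)$ number of times.
2. For each resulting record in $U$, add mass $1/n_j$ to $\hat\nu$ at that record.
3. Remove $A_a$ from $U$.

After the last level, output a minimizer of $\hat\nu(A'_a)$.

**Analysis.** Generate the Poisson counts of level $j$ at the start of that level. A step reveals exactly the counts of the records it removes. Given the history, the counts on the remaining set $U$ are therefore still independent Poisson variables.

With probability $1-O(1/T)$, inequality (7) thus holds for $U$ at the start of every level and after each of its first $T$ steps. We may also assume that each of these steps uses at most $2n_j$ runs.

Suppose inductively that $\nu(A_a\cap U)\le2^{1-j}$ for all $a$ at the start of level $j$. The right side of (7) is then at most $2\epsilon$. Apply it to the sets $U$ at the start of the level and at the current step, and subtract. The level contributes error at most $4\epsilon$, so
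$$|\hat\nu(A)-\nu(A\setminus U)|\le4J\epsilon\le2^{-j}/4 .$$

Each step consequently removes mass at least $2^{-j-1}$, of which at least $2^{-j-2}$ lies in $\mathcal X_1$. By (6), the level ends within $2^{j+2}\nu(\mathcal X_1)<T$ steps. At its end, $\nu(A_a\cap U)\le2^{-j}$ for all $a$. This completes the induction.

The final error is $O(\Gamma\epsilon)$. The number of periods is at most $8Jt\,\Gamma\nu(\mathcal X_1)/\epsilon^2\le T^{1+o(1)}$, and this last bound depends only on $\mathcal A$, $L$ and $\rho$. Run the procedure with a suitable parameter $T^{1-o(1)}$ in place of $T$, and stop if the budget is exhausted. This proves the claim. ∎

## E. Proof of Corollary 3.7

Fix $(b,u,z)$. Between consecutive bids, the signal is constant and the revenue is affine in the reserve price. The signal and $\mathbf 1\{L>z\}$ are therefore determined by comparing the reserve with $O(\sigma)$ numbers. Finite pseudo-dimension and Sauer's lemma give finite dimension.

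For fixed $(b,u)$, the signal is determined by the number of ads shown. Hence $k\le\sigma+1$.

Conversely, fix a user who clicks every ad, and an interval $(0,\zeta)$. Place $\sigma$ distinct rational bids in the interval and set all other bids to zero. Constant reserves in the $\sigma+1$ open subintervals give distinct signals. Repeating this in each subinterval yields shattered trees of every depth, with distinct labels. So $k=\sigma+1$, and Theorem 3.2(a) gives the upper bound.

For the lower bound, let all bids equal $1$ at $b_+$ and $0$ at $b_-$. Use these trees in C.1, with a root as $b_0$. At every reachable behavior, the revenue loss lies between $\mathbf 1\{b\ne b_+\}-\zeta$ and $\mathbf 1\{b\ne b_+\}$. Choosing $\zeta\le\min\{\rho^m/2,\Delta/6\}$ preserves at least half of each risk gap. Both lower bounds of C.1 therefore hold for the revenue loss. ∎
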